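# Column deletion in quaternary code designs and its application to fixed fractions of nearly maximum resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternary code (QC) designs of a fixed fraction come in periodic families whose resolution grows linearly with the number of factors. We ask how good such families can be when one column is deleted from every generated pair. For every $p\ge2$ and all sufficiently large $m\equiv p \pmod 2$, this operation gives a $2^{m-p}$ design with generalized resolution greater than $2^{p-1}m/(2^p-1)-50$. Hence, for a fixed fraction and sufficiently many factors, the Bierbrauer–Friedman bound is sharp up to an additive constant that does not depend on the fraction. Neither regular designs nor QC designs with all their columns have this property. An explicit periodic family of $(1/64)$th-fractions is also given. Its strength is the largest possible among all designs of the same size, and no regular design attains it.

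## 1. Introduction

A two-level fractional factorial design is usually judged first by the length of its shortest word. For regular designs this length is the resolution. Deng and Tang (1999) extended the criterion to nonregular designs, in which words may be partially aliased.

Fix the fraction $2^{-p}$, let the number $m$ of factors grow, and put
$$\beta_p=\frac{2^{p-1}}{2^p-1}.$$
By the bound of Friedman (1992) and Bierbrauer (1995), every $2^{m-p}$ design has a word of length at most $\beta_pm$. For regular designs and large $m$, the optimum is given by the bound of Griesmer (1960); see Solomon and Stiffler (1965) and Baumert and McEliece (1973). It falls short of $\beta_pm$ by as much as about $p/2$. Nonregular designs that beat regular ones arise from the Kerdock and Preparata codes [Stinson and Massey (1995)], but there the fraction changes with $m$. Nonregular arrays attaining the Bierbrauer–Friedman bound are also known; see Krotov (2020). For the fraction $2^{-p}$, however, equality requires $2^p-1$ to divide $m$, and regular designs already cover that case. We know of no published construction that reduces the worst-case gap below order $p$.

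QC designs were introduced by Xu and Wong (2007). Their theory for quarter, one-eighth and one-sixteenth fractions is due to Phoa and Xu (2009), Zhang et al. (2011) and Phoa, Mukerjee and Xu (2012). The one-eighth fractions are obtained by deleting a single column. Phoa (2012) indexed the wordlength equations of a general QC design by quaternary word types. He also found a periodic structure for $(1/64)$th-fractions, in which 126 additional factors lengthen every word by 64. In his notation, an entry 2 in a word type means that the word uses both columns of a generated pair. This suggests a question. If only one column of each generated pair is kept, all word types containing a 2 disappear. How good can the periodic families then become?

We show that, for large $m$, they come within an absolute constant of the best possible designs. Section 2 fixes the notation. Section 3 reduces the construction to a problem on nonnegative polynomials and solves it with a bound independent of $p$. Section 4 derives the result on resolution, gives an explicit $(1/64)$th-fraction, and shows that the deletion cannot be dispensed with. Section 5 is a summary, and all proofs are collected in Section 6.

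## 2. Definitions and notation

A $2^{m-p}$ design $D$ is a $2^{m-p}\times m$ matrix with entries $\pm1$. The aliasing index of a nonempty set of columns is the absolute value of the mean, over the runs, of their product. The set is a word if this index is positive. If the shortest words have length $r$ and largest aliasing index $\rho$, then $D$ has strength $r-1$ and generalized resolution $R(D)=r+1-\rho$. The Bierbrauer–Friedman bound states that the number of runs is at least $2^m\{1-m/(2r)\}$. Therefore
$$r\le\beta_pm\qquad\text{and}\qquad R(D)<\beta_pm+1. \tag{1}$$

Let $V$ be an $n\times p$ matrix over $Z_4$. Apply the Gray map
$$(\gamma_1,\gamma_2):\quad 0\to(1,1),\quad1\to(1,-1),\quad2\to(-1,-1),\quad3\to(-1,1)$$
to the code generated by $(V,I_n)$. We call the result the *full QC design*. It has $2^{2n}$ runs, $p$ generated pairs of columns and $n$ basic pairs. Deleting the second column of every generated pair gives the *reduced QC design*. This is a $2^{m-p}$ design with $m=2n+p$.

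We identify $3\in Z_4$ with $-1$ and put $X=\{0,1,-1\}^p$. Let $f_v$ be the number of rows of $V$ equal to $v$. Let $L(x)=1-\operatorname{Re}i^x$ be the Lee weight, where $i=\sqrt{-1}$. For a word type $w\in Z_4^p$, define
$$k_w=\sum_vf_vL(v\cdot w),\qquad a_w=\sum_{v\cdot w\text{ odd}}f_v,\qquad \ell_w=k_w+\sum_{l=1}^pL(w_l).$$
These are the $k$-equation, a-equation and wordlength of Phoa (2012).

A *polynomial* is an expression $\varphi=\sum_{v\in Z_4^p}\varphi_vt^v$ with integer coefficients, where $t^v=t_1^{v_1}\cdots t_p^{v_p}$ and $t_l^4=1$. We write $\varphi(w)=\sum_v\varphi_vi^{v\cdot w}$, and $\varphi\equiv\psi$ means that $\varphi(w)=\psi(w)$ for all $w\in X$. The polynomial is *symmetric* if $\varphi_v=\varphi_{-v}$ for all $v$.

An *excess polynomial* is a symmetric polynomial with $\varphi(w)\ge0$ for all $w\in X$. Its *value* is $\varphi(0)$. The *load* of any polynomial is the function
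$$g_\varphi(u)=\sum_{v:\ v_l\in\{0,u_l\}\text{ for all }l}\varphi_v,\qquad u\in\{\pm1\}^p.$$
Sums and products of excess polynomials are excess polynomials. Values and loads are additive. They are also multiplicative for polynomials in disjoint sets of variables.

**Example 1.** The polynomial $1+t_l^2$ equals 2 if $w_l=0$ and 0 if $w_l=\pm1$. Its load is 1. A product of $j$ such factors in distinct variables is thus an excess polynomial with value $2^j$ and load 1. In particular, $Y=\prod_{l=1}^p(1+t_l^2)$ has value $2^p$ and vanishes on the rest of $X$.

A real function $h$ on $\{\pm1\}^p$ is *even* if $h(-u)=h(u)$. It can then be written as $\sum_Sh_Su^S$, where $u^S=\prod_{l\in S}u_l$ and $|S|$ is even. Define
$$Th(u)=\sum_S(-1)^{|S|/2}h_Su^S=2^{-p}\sum_{u'\in\{\pm1\}^p}h(u')\prod_{l=1}^p(1+iu_lu'_l). \tag{2}$$
The map $T$ is a linear involution on even functions. It fixes constants, preserves means, and is multiplicative for even functions of disjoint sets of variables.

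Finally, $\sigma(s)$ denotes the number of ones in the binary expansion of $s$.

## 3. Some rules and theorems on the structure of reduced QC designs

The first rule shows that only the word types in $X$ survive the deletion.

**Rule 1.** *For every word of a reduced QC design, there is a nonzero $w\in X$ such that the word has length $\ell_w$ and aliasing index at most $2^{(p-a_w)/2}$.*

An excess polynomial will record twice the amount by which each wordlength exceeds a target $r$. The next theorem shows that its load controls the number of factors needed.

**Theorem 1.** *Let $p\ge2$. Let $\varphi$ be an excess polynomial with even value $s$, and let $M$ be an integer with $g_\varphi\le M$. For an integer $c$, put*
$$m=c(2^p-1)-s+M,\qquad r=c2^{p-1}-s/2. \tag{3}$$
*For all sufficiently large $c$ with $m\equiv p\pmod2$, there is a $2^{m-p}$ reduced QC design with no word shorter than $r$. These designs can be chosen so that their largest aliasing index tends to zero as $c\to\infty$.*

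To compare with regular designs, write a given $r$ as in (3) with $0\le s<2^p$. The Griesmer bound says that a regular $2^{m-p}$ design of resolution at least $r$ satisfies
$$m\ge\sum_{j=0}^{p-1}\lceil r/2^j\rceil=c(2^p-1)-s+\sigma(s). \tag{4}$$
Regular designs thus pay one factor for each nonzero binary digit of $s$. Example 1 achieves the same cost, in the digit-by-digit manner of Solomon and Stiffler (1965). The next rule does better.

For $\tau\in\{\pm1\}^3$, let $\delta_\tau$ be the indicator function of $\{\tau,-\tau\}$. Put
$$A=2-\sum_{l=1}^3(t_l+t_l^{-1})+\sum_{1\le l\ne l'\le3}t_lt_{l'}^{-1}+t_1t_2t_3+(t_1t_2t_3)^{-1},$$
and let $A_\tau$ be obtained by replacing each $t_l$ with $t_l^{\tau_l}$. Since $A_\tau=A_{-\tau}$, there are four such polynomials.

**Rule 2.** *On $\{0,\pm1\}^3$, the polynomial $A_\tau$ equals 4 at $0$, equals 8 at $\pm\tau$, and vanishes elsewhere. It is an excess polynomial with load $1-\delta_\tau$.*

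The four loads sum to 3, so four digits can be bought for the price of three. Two more rules are needed to make the total cost bounded. Rule 3 changes the load without changing the value.

**Rule 3.** *If $h$ is an even integer-valued function with $Th\ge0$, then there is an excess polynomial with value 0 and load $h$.*

Here $h$ may take negative values. Rule 4 supplies two polynomials whose loads overlap only where Rule 3 can cancel the overlap cheaply.

**Rule 4.** *Let $\alpha\ge5$ be odd. There are polynomials $P_0$ and $P_1$ in the same $9\alpha$ variables, each a product of $3\alpha$ polynomials $A_\tau$ on disjoint triples, and an even integer-valued function $E$ on $\{\pm1\}^{9\alpha}$, such that*
$$E\ge g_{P_0}g_{P_1},\qquad |TE|\le\varepsilon(\alpha):=(5/8)^\alpha+4\sqrt\alpha\,2^{-\alpha}.$$

Together these rules give the following bounds.

**Theorem 2.** *Let $p\ge2$ and let $s$ be even with $0\le s<2^p$. For each of the following bounds, there is an excess polynomial in $p$ variables with value $s$ whose load does not exceed it:*

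(a) $\sigma(s)$;

(b) $\sigma(s)-\lfloor\sigma(s)/4\rfloor$, *provided that 4 divides $s$;*

(c) $99$.

## 4. Application to fixed fractions with many factors

Theorems 1 and 2 lead to the main result.

**Theorem 3.** *For every $p\ge2$ there is an $m_0(p)$ such that, for all $m\ge m_0(p)$ with $m\equiv p\pmod2$, some $2^{m-p}$ reduced QC design $D$ satisfies*
$$R(D)>\beta_pm-50.$$

For the other parity of $m$, take the design with $m-1$ factors and repeat it at both levels of a new factor. This changes neither the fraction nor the words. Combining with (1) gives the next statement.

**Corollary 1.** *For every $p\ge2$ and all sufficiently large $m$, the maximum generalized resolution among all $2^{m-p}$ designs lies strictly between $\beta_pm-51$ and $\beta_pm+1$.*

In contrast, if $m=q(2^p-1)+p-1$, then (4) shows that a regular design has resolution at most $q2^{p-1}<\beta_pm-(p-1)/2$.

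Changing the signs of the generated columns of a reduced QC design in all possible ways partitions the full factorial into $2^p$ designs of the same strength. Such a partition is a resilient function with $p$ output bits. Theorem 3 therefore also determines the optimal resilience in the bit extraction problem of Chor et al. (1985) and Friedman (1992) to within an absolute constant, when $m$ is sufficiently large in terms of $p$.

The bound 99 improves on (4) only when $p>100$. Part (b) of Theorem 2 gives an improvement already for $(1/64)$th-fractions, as the following example shows.

**Example 2.** Let $p=6$, and let $V$ have the following 63 rows.

| Last three entries | First three entries |
|---|---|
| 000 | 222 |
| 100 | 200 |
| 010 | 020 |
| 001 | 002 |
| 200 | 020, 001, 012, 201, 221, 132, 123, 213, 111 |
| 020 | 002, 100, 201, 120, 122, 132, 123, 213, 111 |
| 002 | 200, 010, 120, 012, 212, 132, 123, 213, 111 |
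| each of 022, 202, 220 | 001, 221, 200, 020, 132, 132, 110, 112 |
| 222 | 100, 122, 002, 020, 213, 213, 011, 211 |

It is verified in Section 6.7 that $\ell_w=66+\varphi(w)/2$ for all nonzero $w\in X$, where
$$\begin{aligned}\varphi={}&A_{(1,-1,1)}+A_{(-1,1,1)}(1+t_4^2t_5^2t_6^2)+A_{(1,1,-1)}(1+t_4^2t_5^2+t_4^2t_6^2+t_5^2t_6^2)\\&+A_{(1,1,1)}(1+t_4^2)(1+t_5^2)(1+t_6^2).\end{aligned}$$
This excess polynomial has value 60 and load 3. The reduced QC design is a $2^{132-6}$ design with generalized resolution at least $67-2^{-7}>66.99$. A regular design of this size has resolution at most 65.

Appending the 63 nonzero rows of $\{0,2\}^6$ adds 126 factors, increases every $\ell_w$ with $0\ne w\in X$ by 64, and leaves $a_w$ unchanged. Hence for every $q\ge1$ there is a $2^{(126q+6)-6}$ design with generalized resolution greater than $64q+2.99$. By (4), regular designs reach at most $64q+1$.

No design of this size has larger strength. Suppose that one had strength $64q+2$. Adding a constant column and folding over would give a $2^{(126q+7)-6}$ design with no word shorter than $64q+4$. This contradicts (1), because $\beta_6(126q+7)=64q+32/9$.

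The last theorem shows that the deletion of columns is essential. Note that a full QC design of fraction $2^{-p}$ requires $p$ to be even and has $p/2$ generated pairs.

**Theorem 4.** *For every $C>0$ there is a $K$ such that the following holds for all $p\ge2$. The values of $m$ for which some regular or full QC $2^{m-p}$ design has generalized resolution at least $\beta_pm-C$ lie in at most $p^K$ of the residue classes modulo $2^p-1$.*

Fix any margin. By Theorems 3 and 4, reduced QC designs beat both classes by that margin for all large $m\equiv p\pmod 2$, outside a proportion of residue classes that tends to zero as $p\to\infty$.

## 5. Summary

Deleting one column from every generated pair removes the word types that contain a 2. The remaining wordlength equations allow the binary digits of $s$, each of which costs a regular design one factor, to share a bounded total cost. This determines the maximum generalized resolution of $2^{m-p}$ designs up to an absolute constant, for each $p\ge2$ and all sufficiently large $m$.

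The constant 50 and the threshold $m_0(p)$ have not been optimized, and the exact maximum is not determined here. The run sizes are far beyond experimental use. The results concern how much can be gained, in principle, by leaving the class of regular designs.

## 6. Proofs

### 6.1. Proof of Rules 1, 2 and 3

For Rule 1 we use the representation of the Gray map in Zhang et al. (2011) and Mukerjee and Tang (2013):
$$\gamma_1(x)=\tfrac12\{(1-i)i^x+(1+i)i^{-x}\},\qquad\gamma_2(x)=\gamma_1(-x),\qquad\gamma_1(x)\gamma_2(x)=i^{2x}.$$
Consider a nonempty set of columns, consisting of the generated columns indexed by $S$ and of $n_j\in\{0,1,2\}$ columns from the $j$th basic pair. Let $o$ be the number of $j$ with $n_j=1$.

In the run indexed by $b\in Z_4^n$, the product of these columns is a linear combination of the terms $i^{b\cdot(Vw+z)}$. Here $w\in X$ has support $S$, and $z\in Z_4^n$ satisfies $L(z_j)=n_j$ for all $j$. Each coefficient has modulus $2^{-(|S|+o)/2}$. Averaging over $b$ keeps only the terms with $z=-Vw$, and there are at most $2^{|S|}$ of them. If one exists, then $w\neq0$, the set has $\ell_w$ columns, and $o=a_w$. This proves Rule 1.

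For Rule 2 it suffices to treat $A$, which is invariant under permutations of the variables and under $w\to-w$. Its values at
$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,-1,0),\ (1,1,-1),\ (1,1,1)$$
are $4,0,0,0,0,8$. If $u_1=u_2=u_3$, its load is $2-3+0+1=0$. Otherwise exactly two of the terms $t_lt_{l'}^{-1}$ contribute, and the load is $2-3+2+0=1$.

For Rule 3, take
$$\varphi=\sum_uh(u)\prod_{l=1}^p(t_l^{u_l}-t_l^2).$$
It is symmetric because $h$ is even, and its load is $h$. It vanishes at every $w$ with a zero entry. For $w\in\{\pm1\}^p$, the $l$th factor equals $1+iu_lw_l$, so $\varphi(w)=2^pTh(w)\ge0$ by (2). ∎

### 6.2. Proof of Theorem 1

Associate with $V$ the polynomial
$$F=\sum_{l=1}^pt_l^2+\sum_vf_v(t^v+t^{-v}).$$
Then $F(w)=2n+p-2\ell_w$ for $w\in X$. We shall choose the frequencies so that
$$F\equiv M-\varphi+c(Y-1). \tag{5}$$
At $w=0$, relation (5) gives $2n+p=m$. Since $M-c=m-2r$, at the other $w\in X$ it gives $\ell_w=r+\varphi(w)/2\ge r$.

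Let $W$ be the set of $v\in Z_4^p$ having an entry 2. For $v\in W$, let $j$ be the first position with $v_j=2$, and put
$$B_v=(1+t^v)\prod_{l\ne j}(1+t_l^2)-1.$$
On $X$, the product over $l\ne j$ vanishes unless $w_l=0$ for all $l\ne j$, and then $t^v$ agrees with $t_j^2$. Hence $B_v\equiv Y-1$. The polynomial $B=\sum_{v\in W}B_v$ is symmetric and has nonnegative coefficients. Its coefficient at each $v\in W$ is at least 1.

Write $c=2q|W|+c_1$ with $0\le c_1<2|W|$, and put
$$\Psi_0=M-\varphi+c_1(Y-1)-\sum_lt_l^2.$$
Its load is $M-g_\varphi\ge0$. In every monomial of $\Psi_0$, replace each factor $t_l^0$ by $t_l+t_l^{-1}-t_l^2$, which equals 1 on $X$. The result is a symmetric polynomial $\Psi\equiv\Psi_0$ with three properties.

1. Its coefficient at $u\in\{\pm1\}^p$ is $g_{\Psi_0}(u)\ge0$. All other exponents that occur lie in $W$.
2. The only exponent with $v=-v$ that can occur is $(2,\dots,2)$. By symmetry, its coefficient has the parity of $\Psi(0)=m-p-2q|W|(2^p-1)$, and so is even.
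3. Its coefficients are bounded in absolute value by a number $K_0$ independent of $c$, because $c_1$ takes finitely many values.

If $2q\ge K_0$, then $\Psi+2qB$ is symmetric, has nonnegative coefficients, and has an even coefficient whenever $v=-v$. It therefore equals $\sum_vf_v(t^v+t^{-v})$ for some nonnegative integers $f_v$. These frequencies satisfy (5).

Finally, let $w\in X$ have $w_j\ne0$. Since $p\ge2$, there is a $v\in W$ with $v_j=1$ and all other entries even. Then $a_w\ge f_v+f_{-v}\ge2q-K_0$, which tends to infinity with $c$. Rule 1 completes the proof. ∎

### 6.3. Proof of Rule 4

*Step 1: nine variables.* Name the coordinates $x_l,y_l,z_l$, with $l$ taken modulo 3. Form the product of $A_{(1,1,-1)}$ over the three triples $(x_l,y_l,z_l)$, and the product of $A_{(1,-1,-1)}$ over the three triples $(x_l,y_l,z_{l+1})$. Let $Q$ be the product of the loads of these two polynomials.

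At a point of $\{\pm1\}^9$, say that $l$ *selects* $z_l$ if $x_l=y_l$, and selects $z_{l+1}$ otherwise. The function
$$\chi_l=\tfrac12(x_l+y_l)z_l+\tfrac12(x_l-y_l)z_{l+1}$$
is $x_l$ times the selected coordinate. By Rule 2, the two factors with index $l$ both have load 1 exactly when $\chi_l=1$. Therefore
$$Q=\prod_l\frac{1+\chi_l}2=\frac18\sum_S\chi_S,\qquad\text{where }\chi_S=\prod_{l\in S}\chi_l .$$
Conditioning on all $z_l$ and all products $x_ly_l$ shows that $Q$ has mean $1/8$.

Expand $\chi_S$ by choosing one of the two summands of each $\chi_l$. At any point exactly one of the resulting terms is nonzero. After using $z_l^2=1$, each term is a homogeneous multilinear polynomial. Its degree is $2|S|$ if its $z$-factors are distinct, and $2|S|-2$ otherwise. Thus $T\chi_S=\pm(-1)^{|S|}\chi_S$, with the minus sign exactly at the points where two members of $S$ select the same coordinate.

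Define the $\{0,1\}$-valued function
$$H=\prod_l\delta_{(1,1,-1)}(x_l,y_l,z_l)+\prod_l\delta_{(1,-1,-1)}(x_l,y_l,z_{l+1}).$$
If the three products $x_ly_l$ are equal, the selected coordinates are distinct, and $TQ=\prod_l(1-\chi_l)/2=H$. Otherwise $H=0$, and exactly one pair $l,l'$ selects the same coordinate. Denoting the third index by $l''$, we then have
$$TQ=\frac{1-\chi_l-\chi_{l'}-\chi_l\chi_{l'}}4\cdot\frac{1-\chi_{l''}}2\in\{0,\pm\tfrac12\}.$$
In both cases $|TQ-H/2|\le1/2$.

Since $\delta_\tau=\frac14(1+\sum_{l<l'}\tau_l\tau_{l'}u_lu_{l'})$, we have $T\delta_\tau=\frac12-\delta_\tau=\pm\frac12$. Multiplicativity gives $|TH|\le1/4$. Put
$$Q^*=Q+\tfrac18-\tfrac12TH .$$
Then $Q^*\ge Q$. The mean of $Q^*$ is at most $1/4$, because $TH$ has the same mean as $H\ge0$. Moreover,
$$|TQ^*|=|TQ-\tfrac12H+\tfrac18|\le\tfrac58 .$$

*Step 2: products and rounding.* Take $\alpha$ disjoint copies of the nine variables. Let $P_0$ and $P_1$ be the products of the copies of the two polynomials of Step 1, and let $Z$ be the product of the copies of $Q^*$. Then $Z\ge g_{P_0}g_{P_1}\ge0$, the mean of $Z$ is at most $4^{-\alpha}$, and $|TZ|\le(5/8)^\alpha$.

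We apply randomized rounding [Raghavan and Thompson (1987)]. There are $\nu=2^{9\alpha-1}$ pairs $\{u,-u\}$. Independently for each pair, round $Z(u)$ up or down to an integer $E(u)=E(-u)$ with expectation $Z(u)$. Since $g_{P_0}g_{P_1}$ is integer valued, $E\ge g_{P_0}g_{P_1}$. The rounding error at $u$ has mean zero, modulus at most 1 and variance at most $Z(u)$.

Because $9\alpha$ is odd, a product of $9\alpha$ factors $1\pm i$ has real part $\pm\nu^{1/2}$. By (2), each value of $T(E-Z)$ is therefore a sum of the $\nu$ independent errors with coefficients $\pm\nu^{-1/2}$. The sum has variance at most $4^{-\alpha}$, and each summand has modulus at most $\nu^{-1/2}\le16^{-\alpha}$. With $\lambda=4\sqrt\alpha\,2^{-\alpha}<1$, Bernstein's inequality gives
$$\Pr\{|T(E-Z)(u)|>\lambda\}\le2\exp\Big(-\frac{\lambda^2}{2\cdot4^{-\alpha}+\frac23\lambda16^{-\alpha}}\Big)\le2e^{-7\alpha}.$$
The sum of these probabilities over the $\nu$ pairs is at most $(512e^{-7})^\alpha<1$. Hence some choice of $E$ satisfies $|TE|\le(5/8)^\alpha+\lambda$ everywhere. ∎

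### 6.4. Proof of Theorem 2

Write $s=\sum_{j\in J}2^j$ with $J\subseteq\{1,\dots,p-1\}$. For (a), add one polynomial from Example 1 for each $j\in J$.

For (b), every $j\in J$ is at least 2. Represent $2^j$ by $A_\tau\prod_{l=4}^{j+1}(1+t_l^2)$, using the four polynomials $A_\tau$ in rotation. At each $u$, at least $\lfloor|J|/4\rfloor$ summands have load 0 and the others have load 1.

We now prove (c). Put $\mu(j)=\min\{\lfloor j/2\rfloor,p-j\}$. Suppose that $b\le\mu(j)$, and that $P$ is a product of $b$ polynomials $A_\tau$ on disjoint triples covering the first $3b$ variables. Since $3b\le b+j\le p$, we may form
$$P\prod_{l=3b+1}^{b+j}(1+t_l^2). \tag{6}$$
This is an excess polynomial with value $4^b2^{j-2b}=2^j$ and load $g_P$.

*Assigning digits to nodes.* The equation $\mu(j)=b$ forces $j\in\{2b,2b+1,p-b\}$, and $\mu(j)=0$ forces $j=1$. Hence at most seven $j\in J$ have $\mu(j)\le2$. Represent these as in (a). If there are no others, the proof is finished.

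Otherwise put $\alpha_d=2d+3$ for $d\ge1$, and $b_d=3+3(\alpha_1+\dots+\alpha_d)$ for $d\ge0$. Give each remaining $j$ the *depth* $d$ determined by $b_d\le\mu(j)<b_{d+1}$. At most $9\alpha_{d+1}$ digits have depth $d$, and
$$\sum_{d\ge0}9\alpha_{d+1}2^{-d}=9\sum_{d\ge0}(2d+5)2^{-d}=126<128 .$$
Take a forest of 128 infinite binary trees. As in the proof of Kraft's inequality, assign the digits, in order of increasing depth, to distinct nodes of their own depth, so that no assigned node descends from another. This is possible because, when a digit of depth $d$ is placed, earlier choices exclude at most $126\cdot2^d$ of the $128\cdot2^d$ nodes of that depth.

*Labeling the forest.* Let $d^*$ be the largest depth of a digit. Divide the first $3b_{d^*}\le p$ variables into consecutive blocks of sizes $9,9\alpha_1,\dots,9\alpha_{d^*}$, numbered from 0.

Split block 0 into three triples. There are 64 products $A_\tau A_{\tau'}A_{\tau''}$ on these triples, and we use each of them to label two roots. For $1\le d\le d^*$, apply Rule 4 to block $d$, obtaining $P_{d,0}$, $P_{d,1}$ and $E_d$. Label every left child at depth $d$ by $P_{d,0}$ and every right child by $P_{d,1}$.

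For a digit $j$ of depth $d$, let $P$ be the product of the labels on the path from the root to its node. It consists of $b_d\le\mu(j)$ factors $A_\tau$ on disjoint triples, so (6) represents $2^j$. Let $\varphi_0$ be the sum of the polynomials chosen for all $j\in J$. It is an excess polynomial with value $s$.

*Bounding the load.* Fix $u$, and call a node *active* if every label on its path has load 1 at $u$. The digit assigned to a node contributes load 1 if the node is active, and 0 otherwise. By Rule 2, exactly $2\cdot3^3=54$ roots are active. An active node of depth $d-1$ has at most $1+E_d(u)$ active children, since $E_d\ge g_{P_{d,0}}g_{P_{d,1}}$.

No assigned node descends from another. Downward induction on $d$ therefore shows that the subtree of a node of depth $d$ contains at most $\prod_{d<d'\le d^*}\{1+E_{d'}(u)\}$ active assigned nodes. Consequently
$$g_{\varphi_0}\le G:=7+54\prod_{d=1}^{d^*}(1+E_d).$$

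*Correcting the load.* The function $G$ is even and integer valued. Since the blocks are disjoint,
$$TG=7+54\prod_{d=1}^{d^*}(1+TE_d)\le7+54\prod_{d\ge1}\{1+\varepsilon(2d+3)\}.$$
We have $\varepsilon(5)<0.375$, $\varepsilon(7)<0.12$ and $\varepsilon(\alpha+2)<0.4\,\varepsilon(\alpha)$ for $\alpha\ge5$. The infinite product is thus less than $1.375e^{0.2}<1.7$, and $TG<99$.

By Rule 3 there is an excess polynomial $\varphi_1$ with value 0 and load $99-G$. Then $\varphi_0+\varphi_1$ has value $s$ and load at most 99. ∎

### 6.5. Proof of Theorem 3

Put $M_0=\min\{99,p-1\}$, and define
$$r=\lfloor\beta_p(m-M_0)\rfloor,\qquad c=\lceil r/2^{p-1}\rceil,\qquad s=c2^p-2r,\qquad M=m-2r+c.$$
Then (3) holds, $s$ is even, and $0\le s<2^p$. Also
$$M=m-r/\beta_p+s/2^p, \tag{7}$$
so that $M_0\le M<M_0+3$. By parts (a) and (c) of Theorem 2, there is an excess polynomial with value $s$ and load at most $M_0$.

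For fixed $p$, only finitely many pairs $(s,M)$ occur. Theorem 1 therefore applies to all large $m\equiv p\pmod2$. As $m\to\infty$, it gives designs with
$$R(D)\ge r+1-o(1)>\beta_pm-\beta_pM_0-o(1).$$
If $p\le7$, then $\beta_pM_0\le6$. If $p\ge8$, then $\beta_pM_0\le99\cdot128/255<49.7$. The result follows. ∎

### 6.6. Proof of Theorem 4

We use Theorem 1.3 of Green and Sanders (2008). Let $\psi$ be an integer-valued function on a finite abelian group $\Gamma$, and put $\hat\psi(\chi)=|\Gamma|^{-1}\sum_v\psi(v)\overline{\chi(v)}$ for each character $\chi$. The theorem states that if $\sum_\chi|\hat\psi(\chi)|\le\kappa$, then $\psi$ is a sum of at most $\exp\exp(C_0\kappa^4)$ signed indicator functions of cosets, where $C_0$ is an absolute constant.

Let $D$ be a design as in Theorem 4, with shortest wordlength $r$. There are a group $\Gamma$ of order $2^p$ and a nonnegative integer-valued function $N$ on $\Gamma$, with total $m$, such that
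$$\sum_vN(v)\chi(v)\text{ is real and at most }m-2r\quad\text{for every }\chi\ne1. \tag{8}$$
For a regular design, $\Gamma=Z_2^p$, and $N$ counts the columns of a generator matrix of the defining contrast subgroup. For a full QC design, $\Gamma=Z_4^{p/2}$, and $N$ counts the rows of $V$, $-V$, $I_{p/2}$ and $-I_{p/2}$. The sum in (8) is then $m$ minus twice the Lee weight of a nonzero dual codeword $(w,-Vw)$. The least such weight equals $r$ [Cameron, Kusuma and Solé (2017), Theorem 4.1].

Define $c$, $s$ and $M$ from this $r$ as in Section 6.5, and put
$$\psi=c+(m-2r)1_{\{0\}}-N.$$
Then $\sum_v\psi(v)=s\ge0$, and the other Fourier coefficients of $\psi$ are nonnegative by (8). Hence
$$0\le\sum_\chi|\hat\psi(\chi)|=\psi(0)\le M<2C+3,$$
where the last inequality follows from (7) and $r>\beta_pm-C-1$.

Apply the Green–Sanders theorem and sum over $\Gamma$. It follows that $s$ is a sum of at most $K_1$ terms $\pm2^j$ with $0\le j\le p$, where $K_1$ depends only on $C$. So $s$ has at most $(2p+3)^{K_1}$ possible values, and $M$ has at most $2C+4$. By (3), $m\equiv M-s\pmod{2^p-1}$, which proves the theorem. ∎

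### 6.7. Verification of Example 2

We check (5) with $M=c=3$, that is, $F\equiv3Y-\varphi$. Write $[v]=t^v+t^{-v}$ for $v\in Z_4^3$, and $Y_3=\prod_{l\le3}(1+t_l^2)$. Using $t_l+t_l^{-1}\equiv1+t_l^2$, express $F$ as a polynomial in $t_4^2,t_5^2,t_6^2$. Its constant term is
$$2(t_1^2+t_2^2+t_3^2+t_1^2t_2^2t_3^2)\equiv3Y_3-\sum A_\tau,$$
where the sum is over the four distinct polynomials. The coefficient of each of $t_4^2,t_5^2,t_6^2$ reduces to
$$Y_3+1+t_1^2+t_2^2+t_3^2+[132]+[123]+[213]+[111]\equiv3Y_3-A_{(1,1,1)}.$$
The coefficient of each product of two of them is
$$[001]+[221]+[200]+[020]+2[132]+[110]+[112]\equiv3Y_3-A_{(1,1,1)}-A_{(1,1,-1)}.$$
The coefficient of $t_4^2t_5^2t_6^2$ is obtained from the last line by interchanging $t_1$ and $t_3$. Each congruence is checked by evaluation on $\{0,\pm1\}^3$, using Rule 2. The right-hand sides are the corresponding coefficients of $3Y-\varphi$, so $\ell_w=66+\varphi(w)/2$.

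If $\ell_w=66$, then $(w_1,w_2,w_3)\ne0$, since otherwise $\varphi(w)\ge4$. According as this triple is $100$, $010$, $001$, $110$, $101$, $011$ or $111$ modulo 2, the rows whose last three entries are even contribute $27$, $29$, $23$, $20$, $38$, $32$ or $23$ to $a_w$. By Rule 1, every word of length 66 has aliasing index at most $2^{(6-20)/2}=2^{-7}$. ∎
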